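# Hybrid Plug-and-Play with a gradient-based denoiser can follow any differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascarano, Loli Piccolomini, Morotti and Sebastiani restore CT images by combining Total Variation with a denoising network whose last layer is a linear feature extractor, such as the image gradient. We ask which extractors make this hybrid scheme converge when the network is perfectly trained, the prior is strongly log-concave, and the penalties grow too slowly to freeze the iterates. Among convolutional extractors, the answer is exactly the tight frames. For every other extractor, and for every blur, a suitable prior turns the scheme into an Euler method for an arbitrary differential equation, in a number of unknowns proportional to the number of pixels. With the gradient, the iterates can fail to converge from almost every initial guess, or accumulate on a Lorenz attractor. Removing Total Variation restores convergence, and so does adding the training noise to the features.

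**Keywords:** Plug-and-Play, Half-Quadratic Splitting, gradient-domain priors, Total Variation, realization of vector fields

## 1. Introduction

Restoring a Computed Tomography (CT) image means estimating $u\in\mathbb R^n$ from a noisy measurement $v$ of $Au$, where $A$ is a blur. Plug-and-Play (PnP) methods [2] take a splitting algorithm for regularized least squares, such as Half-Quadratic Splitting (HQS) [3], and substitute a denoiser for its proximal step.

Cascarano et al. [1] use two denoisers in one HQS scheme. The internal one comes from Total Variation (TV). The external one is a network followed by a linear feature extractor $L$. Taking $L$ to be the identity or the gradient gives their methods ICNN-TV and GCNN-TV, and omitting TV gives ICNN and GCNN. Their convergence theorem uses the bounded denoisers of [4] and penalties with $\sum_k\sqrt{k/\rho_k}<\infty$. Under these assumptions the steps are summable, so the iterates come to rest whatever direction they are moving in.

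Other results obtain convergence from the structure of the minimum mean square error (MMSE) denoiser. They treat a fixed noise level [5], levels decreasing to a positive floor [6], and vanishing levels for log-concave priors with bounded third derivative [7, 8]. Two proximal denoisers are combined in [9]. All these results concern denoisers in the image domain. The gradient-domain study [10] is experimental.

For linear denoisers, it is known that the inner product of the data step should match that of the denoiser [11]. Denoisers matched to a preconditioner are trained in [12].

### Motivation and contributions of the paper

The choice of $L$ is left for future work in [1]. We ask: **for which feature extractors does the hybrid scheme converge when the penalties do not force it to?**

We give a complete answer for convolutional extractors and exact MMSE denoisers, within a class of priors covered by [7, 8]. If $L$ is a tight frame, the scheme always converges. Otherwise it can reproduce arbitrary smooth dynamics. Thus ICNN, GCNN and ICNN-TV always converge, while GCNN-TV can be chaotic, even for $A=I$ and a translation-invariant prior.

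Realization theorems of this type are known for competing species [13], parabolic equations [14] and learning in games [15]. We know of none for PnP. The main contributions are Theorems 3.3 and 3.4. Theorem 3.1 uses standard arguments, and its first case is a variant of the results of [7, 8].

### Organization of the paper

Section 2 fixes the schemes and the assumptions. Section 3 states and discusses the results, and Section 4 draws conclusions. The proofs are in Appendix A.

## 2. The Plug-and-Play methods

Images live on a periodic $N\times N$ grid, with $n=N^2$. The blur $A$ is any convolution with $A\mathbf 1=\mathbf 1$. We write $|\cdot|$ for the Euclidean norm and set
$$(Du)_i=(u_{i+(1,0)}-u_i,\;u_{i+(0,1)}-u_i),\qquad \mathrm{TV}(u)=\sum_i|(Du)_i|.$$

The extractor $L$ is a stack of convolutions whose filters fit in an $\ell\times\ell$ window. We assume $\ell\ge2$, $N\ge4\ell$ and $\ker L\subset\mathbb R\mathbf 1$. Put $G=L^TL$. We call $L$ *tight* if $G$ is a multiple of the identity. The gradient has $\ell=2$ and is not tight.

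Let $X$ be the space of zero-mean images. The prior has density proportional to $e^{-V}$ on $X$ and is flat in the mean brightness. Its MMSE denoiser is
$$\mathcal N_\sigma(x+c\mathbf 1)=\mathbb E[\,U\mid U+\sigma e=x\,]+c\mathbf 1,\qquad x\in X,$$
where $U\sim e^{-V}$ and $e$ is an independent standard Gaussian vector in $X$.

The network of [1, Section 2.1] receives a noisy image and is trained to return the clean features. With quadratic loss, the optimal network is therefore $L\mathcal N_\sigma$. As in the experiments of [1], we take the two penalty parameters equal.

> **Algorithm 1.** Input: $\alpha,\beta>0$, $(\rho_k)$, $v$, $u_1$. For $k=1,2,\dots$:
>
> $t_{k+1}=L\,\mathcal N_{\sigma_k}(u_k)$, where $\sigma_k^2=\alpha/\rho_k$;
>
> $z_{k+1}=\operatorname{shrink}(Du_k,\beta/\rho_k)$;
>
> $u_{k+1}=\arg\min_u\ \frac12|Au-v|^2+\frac{\rho_k}2|Lu-t_{k+1}|^2+\frac{\rho_k}2|Du-z_{k+1}|^2$.

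Here $\operatorname{shrink}(p,\tau)_i=(1-\tau/|p_i|)_+\,p_i$. *Omitting TV* means deleting the second step and the last term of the third.

### 2.1. Notes on the assumptions

We use the following terms.

1. The prior $V$ is *regular* if it is smooth and strongly convex, with bounded second and third derivatives.
2. It is *stationary* if it is invariant under shifts of the grid.
3. A schedule $(\rho_k)$ is *slow* if it is non-decreasing, $\rho_1\ge1$, $\rho_{k+1}/\rho_k\to1$ and $\sum_k1/\rho_k=\infty$.

Constant schedules $\rho_k\equiv\rho\ge1$ are slow. So is $\rho_k=k$, which is the case $\varepsilon=0$ of the schedule $k(1+\varepsilon)^k$ used in [1].

The mean brightness decouples. If $G\mathbf 1=g\mathbf 1$, each step multiplies the difference between the means of $u_k$ and $v$ by $\rho_kg/(1+\rho_kg)$. We therefore take $v\in X$, write $x_k$ for the zero-mean part of $u_k$, and restrict all operators to $X$. There $G$ is positive definite.

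## 3. Results and discussion

### 3.1. Convergent schemes

**Theorem 3.1.** *Let $V$ be regular and let $(\rho_k)$ be slow, with $\rho_k\to\infty$. In each case below, and for every $x_1$, the iterates converge to the minimizer on $X$ of the stated functional.*

| Case | Hypothesis | Functional |
|---|---|---|
| (a) | $G=\gamma I$ | $\frac12\lvert Ax-v\rvert^2+\alpha\gamma V+\beta\,\mathrm{TV}$ |
| (b) | TV is omitted | $\frac12\lvert G^{-1/2}(Ax-v)\rvert^2+\alpha V$ |
| (c) | $V=\frac12\langle Q(x-m),x-m\rangle$, with $Q$ a convolution | $\frac12\lvert Ax-v\rvert^2+\frac\alpha2\langle GQ(x-m),x-m\rangle+\beta\,\mathrm{TV}$ |
| (d) | the training noise $e$ has covariance $G^{-1}$ | $\frac12\lvert Ax-v\rvert^2+\alpha V+\beta\,\mathrm{TV}$ |

By (b), ideal GCNN keeps the prior and changes the fidelity term to the $H^{-1}$ norm used in [16]. Case (d) amounts to adding white noise to the features, as in [10], and follows the matching principle of [11, 12].

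### 3.2. Arbitrary dynamics on piecewise constant images

For $\bar x\in X$, define its flat set $F$ and the space $Z$ of images that are flat on it:
$$F=\{i:(D\bar x)_i=0\},\qquad Z=\{x\in X:(Dx)_i=0\text{ for all }i\in F\}.$$
We call $\bar x\neq0$ a *cartoon of dimension* $d=\dim Z$ if no nonzero $z\in Z$ satisfies $Gz\in Z$. A tight extractor has no cartoons.

**Lemma 3.2.** *If $L$ is not tight and $1\le d\le\lfloor N/(2\ell)\rfloor^2$, there is a cartoon of dimension $d$ that is fixed by no nontrivial shift. It consists of $d$ bright spots on a uniform background.*

Let $\mathbb B$ denote the closed unit ball of $\mathbb R^d$.

**Theorem 3.3 (Realization of vector fields).** *Let $A,v,\alpha,\beta$ be arbitrary, let $Q$ be a positive definite convolution on $X$, and let $\bar x$ be a cartoon of dimension $d$. Let $f:\mathbb R^d\to\mathbb R^d$ be smooth, with $\langle f(a),a\rangle<0$ for $|a|=1$. Then there are a regular prior*
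$$V(x)=\tfrac12\langle Q(x-m),x-m\rangle+W(x),\tag{1}$$
*with $W\in C_c^\infty(X)$ as small as desired in $C^1$, an affine bijection $J:\mathbb R^d\to Z$, and a number $\rho_*$, with the following properties.*

*(i) For every slow schedule with $\lim\rho_k\in(\rho_*,\infty]$ and every $x_1$, there are points $a_k\in\mathbb B$ such that, for all large $k$,*
$$x_k=J(a_k)+O(\rho_k^{-1}),\qquad a_{k+1}=a_k+\rho_k^{-1}f(a_k)+O(\rho_k^{-2}).\tag{2}$$
*The implied constants depend neither on the schedule nor on $x_1$.*

*(ii) Suppose that $\rho_k=k$ and that $f$ has Lipschitz constant $\Lambda<1$ on $\mathbb B$. For every solution of $\dot a=f(a)$ with $a(0)\in\mathbb B$, some initial guess gives*
$$x_k=J\big(a(\log k)\big)+O(1/k).$$

*If $A$ is invertible and $\bar x$ is fixed by no nontrivial shift, then for a suitable $v$ the prior can also be taken stationary.*

The hypotheses on $f$ place no restriction on bounded dynamics. A field can be modified outside a compact set so that it points into a large ball, and space and time can then be rescaled. For GCNN-TV on $512\times512$ images, every $d\le16384$ is allowed.

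For example, the classical Lorenz attractor contains a dense forward orbit [17]. By (ii), some run of GCNN-TV has an affine copy of that attractor as its set of cluster points.

The mechanism is as follows. TV holds the iterates near $Z$ by cancelling small forces normal to $Z$. Convexity of $V$ does not restrict how the normal component of $\nabla V$ varies along $Z$. When $L$ is tight, TV cancels this component. At a cartoon, multiplication by $G$ turns it into an arbitrary tangential force.

### 3.3. The choice of the feature extractor

**Theorem 3.4 (Dichotomy).** *Fix $A,v,\alpha,\beta$ and a slow schedule with $\rho_k\to\infty$. Algorithm 1 converges for every regular prior and every initial guess if and only if $L$ is tight.*

*If $L$ is not tight, there are a regular prior, an injective real-affine map $J:\mathbb C\to X$ and a number $\rho_*$ with the following properties.*

*(i) For every slow schedule with $\lim\rho_k\in(\rho_*,\infty]$, the iterates fail to converge for Lebesgue-almost every $x_1$.*

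*(ii) Let $\rho_k=k(1+\varepsilon)^k$. For almost every $x_1$, the iterates have a limit $x^*_\varepsilon$ for all small $\varepsilon>0$, and there is $\theta\in\mathbb R$ such that*
$$x^*_\varepsilon=J\Big(\tfrac12e^{\,\mathrm i(\theta+\log(1/\varepsilon))}\Big)+o(1)\qquad(\varepsilon\to0).$$

Part (i) includes all large constant penalties. Part (ii) concerns the schedule of [1]: the limit exists, but it travels around an ellipse indefinitely as $\varepsilon$ decreases.

These are worst-case results, in which the prior and the data are adapted to each other. They make no claim about the trained networks of [1] after thirty iterations. The exceptional null set in (i) could contain a prescribed initial guess.

The oscillation we construct is small, and some bound on its size is unavoidable. When $\rho_k\to\infty$, all cluster points lie within $C\beta$ of the minimizer in Theorem 3.1(b), where $C$ depends only on $L$, $n$ and the convexity modulus of $V$ (see A.2).

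## 4. Conclusions

A perfectly trained denoiser and a strongly log-concave prior guarantee convergence of the hybrid scheme exactly when the feature extractor is tight. Otherwise, arbitrarily $C^1$-small changes to a quadratic $V$ can replace convergence by any prescribed dynamics. For gradient-based networks, adding the training noise to the gradients removes the problem, and the scheme then minimizes the intended functional.

## Appendix A. Proofs

Set
$$h=1/\rho,\qquad\sigma^2=\alpha h,\qquad H=A^TA,\qquad M=G+D^TD,\qquad s_h(x)=\frac{x-\mathcal N_\sigma(x)}{\sigma^2}.$$
Let $\operatorname{clip}$ project each $p_i\in\mathbb R^2$ onto the disc of radius $\beta$. Then $\operatorname{shrink}(p,\beta h)=p-h\operatorname{clip}(p/h)$. The normal equations for one step $x\mapsto x^+$ become
$$(M+hH)(x^+-x)=-h\big[A^T(Ax-v)+\alpha Gs_h(x)+D^T\operatorname{clip}(Dx/h)\big].\tag{3}$$

We use the Brascamp–Lieb inequality [18] in this form: if a probability density $e^{-\varphi}$ satisfies $\nabla^2\varphi\succeq\sigma^{-2}I$, then $\operatorname{Var}g\le\sigma^2\,\mathbb E|\nabla g|^2$ for smooth $g$.

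### A.1. Three lemmas

**Lemma A.1.** *Let $V$ be regular. For small $h$ we have $|s_h(x)-\nabla V(x)|\le Kh(1+|x|)$. As $h\to0$, $\nabla s_h\to\nabla^2V$ uniformly on bounded sets. If $V$ has the form (1) with $|\nabla W|\le\lambda$, then for every $\sigma$,*
$$\nabla\mathcal N_\sigma(x)=(I+\sigma^2Q)^{-1}(I-R(x)),\qquad |R(x)|_{\rm op}\le\lambda\sigma.$$

*Proof.* Take expectations under the posterior density, proportional to $\exp(-V(y)-|y-x|^2/2\sigma^2)$. Brascamp–Lieb gives $\operatorname{Cov}U\preceq\sigma^2I$, and integration by parts gives $s_h=\mathbb E\nabla V(U)$.

Taylor expansion at $\mathbb EU=x-\sigma^2s_h$ yields $s_h=\nabla V(x-\sigma^2s_h)+O(\sigma^2)$. Since $\nabla V$ is Lipschitz, the first claim follows.

Substituting $y=x+y'$ and differentiating gives
$$\nabla s_h=\mathbb E\nabla^2V(U)-\operatorname{Cov}(\nabla V(U)).$$
The covariance is $O(\sigma^2)$ by Brascamp–Lieb, and $\mathbb E|U-x|\le\sigma\sqrt n+\sigma^2|s_h|$. This proves the second claim.

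For the last claim, write $(I+\sigma^2Q)\mathcal N_\sigma=x+\sigma^2Qm-\sigma^2\mathbb E\nabla W(U)$. Differentiation gives $R=\operatorname{Cov}(\nabla W(U),U)$, and Cauchy–Schwarz gives the bound. ∎

**Lemma A.2.** *Let $M'\succ0$, $H'\succeq0$ and $\beta\ge0$. Let $S$ be strongly convex with Lipschitz gradient, and let $\bar x$ minimize $S+\beta\,\mathrm{TV}$. Suppose that, along a slow schedule and for all large $k$,*
$$(M'+h_kH')(x_{k+1}-x_k)=-h_k\big[\nabla S(x_k)+D^T\operatorname{clip}(Dx_k/h_k)+e_k\big],$$
*where $|e_k|\le\lambda+Kh_k(1+|x_k|)$. If $h_\infty=\lim h_k$ is less than $1/K'$, then*
$$\limsup_k|x_k-\bar x|^2\le C\lambda^2+K'h_\infty.$$
*Here $C$ depends only on $M'$ and the convexity modulus of $S$, and $K'$ is independent of the schedule and of $x_1$.*

*Proof.* Write $y=x_k-\bar x$ and $h=h_k$, and call the bracket $\mathcal F$. For $p,\bar p\in\mathbb R^2$,
$$\langle\operatorname{clip}(p/h),p-\bar p\rangle\ge\beta|p|-\beta|\bar p|-\beta^2h.$$
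Summing over the pixels and using strong convexity of $S+\beta\,\mathrm{TV}$, we get
$$\langle\mathcal F,y\rangle\ge c|y|^2-n\beta^2h-|e_k||y|.$$
Also $\mathcal F=O(1+|y|)$. For small $h$, Young's inequality therefore gives
$$|y^+|_{M'}^2=|y|_{M'}^2-2h\langle\mathcal F,y\rangle+O\big(h^2(1+|y|^2)\big)\le(1-c'h)|y|_{M'}^2+C'h\lambda^2+O(h^2).$$
The claim follows from $\sum h_k=\infty$. ∎

The next lemma is an explicit construction in the spirit of convex extension of jets [19]. Its constant does not depend on the derivatives of $\Psi$.

**Lemma A.3.** *Let $Z\subset X$ be a subspace and $\mathcal B$ an open ball centred on $Z$. There is a constant $C$ with the following property. Let $\tau>0$, and let $\Psi:Z\to Z^\perp$ be smooth, bounded by $\tau$, and supported in the concentric ball of half the radius. Then some $W\in C_c^\infty(\mathcal B)$ satisfies*
$$\nabla W=\Psi\ \text{ on }Z,\qquad|W|+|\nabla W|\le C\tau,\qquad\nabla^2W\succeq-C\tau I.$$

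*Proof.* Fix a smooth map $\chi:Z^\perp\to Z^\perp$ that is supported in the unit ball and equals the identity near $0$. Put $C_0=3(1+\sup|\nabla^2\chi|)$. For $z\in Z$ and $w\in Z^\perp$ define
$$W_0(z+w)=\delta\langle\Psi(z),\chi(w/\delta)\rangle+C_0\tau\big(\sqrt{\delta^2+|w|^2}-\delta\big).$$
On $Z$ we have $W_0=0$ and $\nabla W_0=\Psi$. For small $\delta$, we have $|W_0|+|\nabla W_0|\le C\tau$ on $\mathcal B$.

Where $|w|\ge\delta$, the Hessian of $W_0$ is positive semidefinite. Where $|w|\le\delta$, the Hessian of the square root in $w$ is at least $I/(3\delta)$. Hence, with $K$ depending on $\Psi$ but not on $\delta$, the second derivative of $W_0$ in a direction $z'+w'$ is at least
$$\frac\tau\delta|w'|^2-2K|z'||w'|-K\delta|z'|^2\ \ge\ -\delta\Big(K+\frac{K^2}\tau\Big)|z'|^2.$$
For small $\delta$ this gives $\nabla^2W_0\succeq-\tau I$.

Finally, multiply $W_0$ by a fixed cutoff in $C_c^\infty(\mathcal B;[0,1])$ that equals $1$ on the smaller ball. The additional Hessian terms involve only $W_0$ and $\nabla W_0$, so they are bounded by $C\tau$. ∎

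### A.2. Proofs of Theorem 3.1 and Lemma 3.2

*Proof of Theorem 3.1.* We apply Lemma A.2 with $\lambda=h_\infty=0$, using Lemma A.1 to replace $s_h$ by $\nabla V$.

Cases (a) and (c) follow directly from (3). In (c), $GQ$ is symmetric positive definite because convolutions commute.

In case (b), equation (3) holds with $M=G$ and without its last term. Multiply it by $G^{-1}$, and use $M'=I$, $H'=G^{-1}H$ and $\beta=0$.

In case (d), Lemma A.1 in the coordinates $G^{1/2}x$ gives $Gs_h=\nabla V+O(h(1+|x|))$. ∎

The bound $C\beta$ in Section 3.3 follows in the same way. Multiply the full equation (3) by $G^{-1}$, take $M'=G^{-1}M$, and include the bounded term $G^{-1}D^T\operatorname{clip}(Dx/h)$ in $e_k$.

*Proof of Lemma 3.2.* Let $I_0=\{0,2\ell,\dots,2\ell(\lfloor N/(2\ell)\rfloor-1)\}$. Place one-pixel spots of distinct positive heights at $d$ points of $I_0^2$, and subtract the mean. No nontrivial shift fixes this image. The pixels outside $F$ are $j$, $j-(1,0)$ and $j-(0,1)$, where $j$ is a spot.

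Let $z\in Z$. Every row and column with index outside $I_0\cup(I_0-1)$ lies in $F$, so $z$ is constant on their union. A pixel with a coordinate in $I_0-1$ is a forward neighbour of this union. A point of $I_0^2$ that carries no spot lies in $F$ and has a forward neighbour in the union. Thus $z$ is constant off the spots. Conversely, every such zero-mean image lies in $Z$, so $\dim Z=d$.

The convolution kernel $(\gamma_p)$ of $G$ vanishes for $|p|_\infty\ge\ell$. Since $L$ is not tight, $\gamma_p\ne0$ for some $p\ne0$. If $z\in Z$ has contrast $c_j$ at the spot $j$, then
$$(Gz)_{j+p}-(Gz)_{j+(\ell,0)}=c_j\gamma_p.$$
Neither of these two pixels is a spot. Hence $Gz\in Z$ forces every $c_j$ to vanish, and $z=0$. ∎

### A.3. Proof of Theorem 3.3

Write $\|x\|^2=\langle Mx,x\rangle$, and identify $(Z,\|\cdot\|)$ with Euclidean $\mathbb R^d$. Let $\Pi$ be the $M$-orthogonal projection onto $Z$. The symbol $Z^\perp$ still denotes the Euclidean complement. For a small $r>0$, put
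$$x=\bar x+\xi+\eta\quad(\xi\in Z,\ \eta\in\ker\Pi),\qquad a=\xi/r,\qquad J(a)=\bar x+ra.$$

Let $D_F$ be the restriction of $D$ to the pixels of $F$. Then $D_Fx=D_F\eta$, and $D_F$ is injective on $\ker\Pi$. Moreover $\Pi M^{-1}D_F^T=0$.

Constants denoted by $c$ or $C$ do not depend on $r$. Constants in $O(\cdot)$ may depend on $r$ and $W$. We choose $r$ first and $\rho_*$ afterwards, so that "small $h$" means $h\le1/\rho_*$.

**Step 1: the prior.** Let $\mathrm{TV}_0(x)=\sum_{i\notin F}|(Dx)_i|$. Choose a ball $\mathcal B$ centred at $\bar x$ on whose closure no term of this sum vanishes. Since $GQ$ is invertible, we can choose $m$ so that
$$\Phi_0(x)=A^T(Ax-v)+\alpha GQ(x-m)+\beta\nabla\mathrm{TV}_0(x)$$
vanishes at $\bar x$. We have $\mathrm{TV}_0\le\mathrm{TV}$, with equality at $\bar x$. Hence $\bar x$ minimizes the functional of Theorem 3.1(c).

Put $g_0(\xi)=-\Pi M^{-1}\Phi_0(\bar x+\xi)$. The map $\Phi_0$ is strongly monotone on $\mathcal B$, so
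$$\langle g_0(\xi),\xi\rangle_M=-\langle\Phi_0(\bar x+\xi),\xi\rangle<0\qquad(\xi\ne0).$$

The map $\Gamma=-\alpha\Pi M^{-1}G:Z^\perp\to Z$ is onto. Indeed, if $z\in Z$ is $M$-orthogonal to its range, then $\langle Gz,w\rangle=0$ for all $w\in Z^\perp$. Thus $Gz\in Z$, and $z=0$ because $\bar x$ is a cartoon. Let $\Gamma^+$ be a linear right inverse.

Choose $\vartheta\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ on $\mathbb B$, such that $\langle f(a),a\rangle<0$ whenever $|a|\ge1$ and $\vartheta(a)>0$. Define
$$\Psi(\bar x+\xi)=\vartheta(\xi/r)\,\Gamma^+\big(rf(\xi/r)-g_0(\xi)\big).$$
Since $g_0(0)=0$, we have $|\Psi|\le Cr$. Let $W$ be given by Lemma A.3. For small $r$, the prior (1) is regular and $|W|+|\nabla W|\le Cr$.

With $\Phi=\Phi_0+\alpha G\nabla W$, we obtain
$$g(\xi):=-\Pi M^{-1}\Phi(\bar x+\xi)=\vartheta(\xi/r)\,rf(\xi/r)+(1-\vartheta(\xi/r))\,g_0(\xi).\tag{4}$$
In particular, $\langle g(\xi),\xi\rangle_M<0$ whenever $\|\xi\|\ge r$ and $\bar x+\xi\in\mathcal B$.

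For the stationary statement, take $m=0$ and solve $\Phi_0(\bar x)=0$ for $v$. Choose $\mathcal B$ so small that its shifts are disjoint, and replace $W$ by the sum of its shifted copies. This changes neither the bounds on $W$ nor its values on $\mathcal B$, which are all we use below.

**Step 2: every step is a bi-Lipschitz bijection of $X$.** We have
$$(M+hH)x^+=hA^Tv+G\mathcal N_\sigma(x)+D^T\operatorname{shrink}(Dx,\beta h).$$
Since $\rho\ge1$, we have $\sigma^2\le\alpha$, so the symmetric matrix $G(I+\sigma^2Q)^{-1}$ is at least $cI$. By Lemma A.1 with $\lambda=Cr$, the map $G\mathcal N_\sigma$ is Lipschitz and strongly monotone once $r$ is small. The last term is Lipschitz and monotone. A Lipschitz, strongly monotone map is a bi-Lipschitz bijection.

**Step 3: localization.** Apply Lemma A.2 to the functional of Theorem 3.1(c), with
$$e_k=\alpha G\nabla W(x_k)+\alpha G(s_{h_k}-\nabla V)(x_k),\qquad\lambda=Cr.$$
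For large $\rho_*$, every run eventually remains in $\mathcal U=\{\|x-\bar x\|\le C_1r\}$, where we take $C_1\ge2$. For small $r$ we have $\mathcal U\subset\mathcal B$.

On $\mathcal U$, and for small $h$, the clipping saturates at every pixel outside $F$. Equation (3) becomes
$$(M+hH)(x^+-x)=-h\Phi_h(x)-hD_F^T\operatorname{clip}(D_F\eta/h),\tag{5}$$
where $\Phi_h=\Phi+\alpha G(s_h-\nabla V)=\Phi+O(h)$ and $|\Phi|\le Cr$.

It follows that $hH(x^+-x)=O(h^2)$. Multiplying (5) by $M^{-1}$ and projecting gives, for small $h$,
$$\xi^+=\xi+hg(\xi)+O(h\|\eta\|+h^2),\qquad\|\eta^+-hP(\eta/h)\|\le C_2rh,\tag{6}$$
where $P(w)=w-M^{-1}D_F^T\operatorname{clip}(D_Fw)$.

**Step 4: TV holds the iterates near $Z$.** This step is an analogue of active set identification [20]. Choose $\nu\in(0,1]$ such that $\max_{i\in F}|(Dw)_i|\ge\nu\|w\|$ on $\ker\Pi$.

For $w\in\ker\Pi$, put $q=\operatorname{clip}(D_Fw)$. Since $D_FM^{-1}D_F^T\preceq I$ and $|q|^2\le\langle q,D_Fw\rangle$,
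$$\|P(w)\|^2\le\|w\|^2-\langle q,D_Fw\rangle\le\|w\|^2-\nu^2\|w\|\min(\|w\|,\beta).$$
With $c_1=\nu^2/2$, this implies
$$\|P(w)\|\le\|w\|-c_1\min(\|w\|,\beta).\tag{7}$$

We now fix $r$, requiring in addition that $C_2r\le c_1\beta/2$. By (6) and (7),
$$\|\eta^+\|\le\begin{cases}\|\eta\|-c_1\beta h/2&\text{if }\|\eta\|\ge\beta h,\\ (1-c_1/2)\beta h&\text{if }\|\eta\|\le\beta h.\end{cases}$$
Since $\sum h_k=\infty$, the first case cannot persist. Since $h_{k+1}/h_k\to1$, we conclude that $\|\eta_k\|<\beta h_k$ for all large $k$.

**Step 5: proof of (i).** We now have $\xi^+=\xi+hg(\xi)+O(h^2)$. By (4) and compactness, there are $\iota,\mu>0$ such that $\langle g(\xi),\xi\rangle_M\le-\mu$ on the shell $(1-\iota)r\le\|\xi\|\le C_1r$.

For small $h$, a step from this shell lowers $\|\xi\|^2$ by at least $\mu h$. A step from $\|\xi\|\le(1-\iota)r$ stays in $\|\xi\|\le r$. Thus $a_k\in\mathbb B$ for all large $k$, and (4) gives (2).

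The one-step estimates also give the following fact, which does not use $\sum h_k=\infty$.

> **(T)** Let $\mathcal T_h=\{\|\xi\|\le r,\ \|\eta\|\le\beta h\}$. If $x_k\in\mathcal T_{h_k}$, $h_k\le1/\rho_*$ and $h_{k+1}\ge(1-c_1/2)h_k$, then $x_{k+1}\in\mathcal T_{h_{k+1}}$ and (2) holds at step $k$.

**Step 6: proof of (ii).** We use a shadowing argument of the type in [21]. Extend $f|_{\mathbb B}$ by composing it with the projection onto $\mathbb B$, and let $\phi_t$ be the resulting flow. Its Lipschitz constant is at most $e^{\Lambda|t|}$.

For large $k_0$ and $b\in\mathbb B$, start the iteration at $x_{k_0}=J(b)$. By (T),
$$a_{j+1}=\phi_{\log((j+1)/j)}(a_j)+O(j^{-2})\qquad(j\ge k_0).$$
Since $\Lambda<1$, telescoping shows that $\Theta_k(b)=\lim_{j\to\infty}\phi_{-\log(j/k)}(a_j)$ exists uniformly in $b$, and
$$|\Theta_k(b)-a_k|=O\Big(\sum_{j\ge k}\Big(\frac{j+1}k\Big)^{\Lambda}j^{-2}\Big)=O(1/k).$$
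The map $\Theta_{k_0}$ is continuous, and $\Theta_k=\phi_{\log(k/k_0)}\circ\Theta_{k_0}$.

The given solution satisfies $|a(t)|\le1-\iota$ for large $t$. For large $k_0$, the map $b\mapsto a(\log k_0)+b-\Theta_{k_0}(b)$ therefore sends $\mathbb B$ into itself. Brouwer's theorem gives a point $b$ with $\Theta_{k_0}(b)=a(\log k_0)$. For this point, $a_k=a(\log k)+O(1/k)$. By Step 2, some $x_1$ leads to $x_{k_0}=J(b)$. ∎

### A.4. Proof of Theorem 3.4

If $L$ is tight, apply Theorem 3.1(a). Otherwise apply Lemma 3.2 and Theorem 3.3 with $\mathbb R^2=\mathbb C$ and
$$f(a)=\big(\tfrac14+\mathrm i-|a|^2\big)a.$$
It remains to prove (i) and (ii). We enlarge $\rho_*$ when necessary.

*Proof of (i).* Suppose that a run converges, with $a_k\to a_\infty$. Summing (2) and using $\sum h_k=\infty$ gives $f(a_\infty)=O(h_\infty)$. Since $|f(a)|\ge|a|$, the run eventually stays in the convex sets
$$\mathcal R_k=\{\|\xi\|\le r/8,\ \|\eta\|\le\beta h_k\}.$$

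On these sets the clipping in (5) is inactive, because $|(D\eta)_i|\le\|\eta\|$. The difference $\Delta=\Delta_\xi+\Delta_\eta$ of two points $x,x'\in\mathcal R_k$ therefore evolves by
$$(M+hH)(\Delta^+-\Delta)=-h\big(\Phi_h(x)-\Phi_h(x')\big)-D_F^TD_F\Delta_\eta.$$

We use three facts.

- By Lemma A.1, $\nabla\Phi_h(\bar x+\xi+\eta)=\nabla\Phi(\bar x+\xi)+o(1)$ uniformly on these sets as $h\to0$.
- For $|a|\le\frac18$, we have $\langle\nabla f(a)w,w\rangle\ge(\frac14-3|a|^2)|w|^2\ge\frac15|w|^2$.
- By (7), the linear map $I-M^{-1}D_F^TD_F$ has norm at most $1-c_1$ on $\ker\Pi$.

Together with (4) and $\Delta^+-\Delta=O(\|\Delta_\eta\|+h\|\Delta\|)$, these give a constant $K$ such that, for small $h$,
$$\|\Delta_\xi^+\|\ge(1+h/6)\|\Delta_\xi\|-Kh\|\Delta_\eta\|,\qquad\|\Delta_\eta^+\|\le(1-c_1)\|\Delta_\eta\|+Kh\|\Delta\|.$$
For small $h$, the cone $\|\Delta_\eta\|\le\|\Delta_\xi\|/(12K)$ is thus preserved. Inside it, $\|\Delta_\xi\|$ grows by a factor of at least $1+h/12$ per step, and the product of these factors diverges.

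For large $k$, let $\Sigma_k$ be the closed set of values of $x_k$ whose runs stay in $\mathcal R_j$ for all $j\ge k$. Two distinct points of $\Sigma_k$ cannot differ by an element of $Z$, since their distance would grow without bound. By Fubini's theorem, $\Sigma_k$ is a null set. By Step 2, so is its preimage at step $1$. Every convergent run starts in the countable union of these preimages.

*Proof of (ii).* Write $a_k=\varrho_ke^{\mathrm i\theta_k}$. Whenever (T) applies,
$$\varrho_{k+1}-\tfrac12=\big(1-h_k\varrho_k(\varrho_k+\tfrac12)\big)(\varrho_k-\tfrac12)+O(h_k^2),\qquad\theta_{k+1}=\theta_k+h_k+O(h_k^2),\tag{8}$$
where the second relation requires $\varrho_k\ge\frac14$.

By (i), for almost every $x_1$ the run with $\rho_k=k$ does not converge. Fix such an $x_1$. Since $\sum h_k^2<\infty$, (8) shows that $|\varrho_k-\frac12|$ converges. The increments of $\varrho_k$ tend to zero, so $\varrho_k$ converges too.

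Since $\sum h_k=\infty$, the limit is $0$ or $\frac12$. The value $0$ would make the run converge. Hence $\varrho_k\to\frac12$, and $\theta_k-\sum_{j<k}1/j$ tends to some $\theta$.

Now let $h_k^\varepsilon=k^{-1}(1+\varepsilon)^{-k}$, and mark the corresponding run with a superscript $\varepsilon$. Fix a large $k_0$. As $\varepsilon\to0$, the iterate $x_{k_0}^\varepsilon$ tends to $x_{k_0}$, which is interior to $\mathcal T_{1/k_0}$ by Step 4.

For small $\varepsilon$, (T) therefore applies at every $k\ge k_0$. Since $\sum_k h_k^\varepsilon<\infty$, the run converges to a point $J(\varrho^\varepsilon e^{\mathrm i\theta^\varepsilon})$. By (8), uniformly in small $\varepsilon$,
$$|\varrho^\varepsilon-\tfrac12|\le|\varrho_{k_0}^\varepsilon-\tfrac12|+O(1/k_0),\qquad\theta^\varepsilon=\theta_{k_0}^\varepsilon+\sum_{k\ge k_0}h_k^\varepsilon+O(1/k_0).$$
Finally, $\sum_{k\ge1}h_k^\varepsilon=\log(1+1/\varepsilon)$. Letting first $\varepsilon\to0$ and then $k_0\to\infty$ gives $\varrho^\varepsilon\to\frac12$ and $\theta^\varepsilon-\log(1/\varepsilon)\to\theta$ modulo $2\pi$. ∎

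## References

[1] P. Cascarano, E. Loli Piccolomini, E. Morotti, A. Sebastiani, Plug-and-Play gradient-based denoisers applied to CT image enhancement, arXiv:2102.07510.

[2] S. Venkatakrishnan, C. Bouman, B. Wohlberg, Plug-and-Play priors for model based reconstruction, IEEE GlobalSIP, 2013.

[3] K. Zhang, W. Zuo, S. Gu, L. Zhang, Learning deep CNN denoiser prior for image restoration, CVPR, 2017.

[4] S. Chan, X. Wang, O. Elgendy, Plug-and-Play ADMM for image restoration: fixed-point convergence and applications, IEEE Trans. Comput. Imaging 3 (2017).

[5] X. Xu, Y. Sun, J. Liu, B. Wohlberg, U. Kamilov, Provable convergence of Plug-and-Play priors with MMSE denoisers, IEEE Signal Process. Lett. 27 (2020).

[6] S. Hurault, Convergent Plug-and-Play image restoration with annealed noise levels, arXiv:2609.32393.

[7] S. Pesme, G. Meanti, M. Arbel, J. Mairal, MAP estimation with denoisers: convergence rates and guarantees, arXiv:2507.15397.

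[8] A. Lagier, V. Tosel, A. Gagneux, M. Massias, S. Martin, Principled MAP estimation for inverse problems: bridging the gap between convergence and performance, arXiv:2609.37529.

[9] Z. Qin, H. Y. Tan, A. Biguri, J. Liang, C.-B. Schönlieb, Mixed-noise Plug-and-Play with infimal convolution fidelities and multiple priors, arXiv:2609.33897.

[10] E. Chandler, S. Shoushtari, B. Wohlberg, U. Kamilov, Analysis Plug-and-Play methods for imaging inverse problems, arXiv:2509.15422.

[11] R. Gavaskar, C. Athalye, K. Chaudhury, On Plug-and-Play regularization using linear denoisers, arXiv:2105.05177.

[12] M. Le Pendu, C. Guillemot, Preconditioned Plug-and-Play ADMM with locally adjustable denoiser for image restoration, SIAM J. Imaging Sci. 16 (2023).

[13] S. Smale, On the differential equations of species in competition, J. Math. Biol. 3 (1976).

[14] P. Poláčik, High-dimensional ω-limit sets and chaos in scalar parabolic equations, J. Differential Equations 119 (1995).

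[15] G. Andrade, R. Frongillo, G. Piliouras, Learning in matrix games can be arbitrarily complex, arXiv:2103.03405.

[16] S. Osher, A. Solé, L. Vese, Image decomposition and restoration using total variation minimization and the $H^{-1}$ norm, Multiscale Model. Simul. 1 (2003).

[17] W. Tucker, A rigorous ODE solver and Smale's 14th problem, Found. Comput. Math. 2 (2002).

[18] H. Brascamp, E. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[19] D. Azagra, C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, Proc. Lond. Math. Soc. 114 (2017).

[20] W. Hare, A. Lewis, Identifying active constraints via partial smoothness and prox-regularity, J. Convex Anal. 11 (2004).

[21] M. Benaïm, M. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, J. Dynam. Differential Equations 8 (1996).
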